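\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\J}{\mathcal J}
\newcommand{\pn}{\mathbb P_N}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sum-of-squares relaxation learning for individualized treatment rules:
minimax regret in polynomial time using observational data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individualized treatment rules are often estimated by minimizing a convex
surrogate for a doubly robust estimator of the value over a Hilbert space.
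Zhao et al.\ (2019) gave a regret bound for this approach. We propose a different
relaxation, in which the current rule is repeatedly improved by a semidefinite
program, and prove a sharper bound. The approximation error is quadratic in the
distance to the optimal rule, the estimation error gains from a margin condition,
and the error due to the nuisance estimators no longer depends on the penalty.
A lower bound shows that the resulting rate is minimax, up to a logarithmic
factor, for every entropy exponent and margin exponent, unless the outcome
regression is so accurate that its plug-in rule is already minimax. We also show
that the earlier bound can fail as stated, and we give a valid and smaller
version of it for all four of its surrogate losses.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) chooses a treatment from a patient's
baseline covariates. Its regret is the mean outcome lost by using it in place of
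the best rule. With observational data, both the propensity score and the outcome
regression are unknown, and a good estimator should tolerate substantial error in
either one. It should also be computable.

Indirect methods estimate the outcome regression and recommend the treatment with
the larger fitted value (Qian and Murphy, 2011). They inherit the error of that
regression. Direct methods maximize an estimator of the value, preferably the
augmented inverse probability weighted one (Zhang et al., 2012). Sharp regret
bounds for exact maximizers are given by Kitagawa and Tetenov (2018), Luedtke and
Chambaz (2020), Athey and Wager (2021) and Foster and Syrgkanis (2023). Exact
maximization, however, is a nonconvex problem.

Outcome weighted learning (Zhao et al., 2012) uses a convex surrogate instead.
Efficient augmentation and relaxation learning (EARL; Zhao et al., 2019) combines
such a surrogate with augmentation. Suppose that scores lie in a Hilbert space with
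entropy exponent $v$, that the penalty is $\lambda$, and that the propensity score
and the regression are estimated at $L_2$ rates $n^{-\alpha}$ and $n^{-\beta}$.
Theorem 3.1 of Zhao et al.\ (2019) bounds a transform $\psi$ of the regret by a
multiple of
\begin{equation}\label{old}
\A(\lambda)+n^{-\frac2{v+2}}\lambda^{-\frac v{v+2}}+(n\lambda)^{-1}
+\lambda^{-1/2}\{n^{-(\alpha+\beta)}+n^{-(1/2+\alpha)}+n^{-(1/2+\beta)}\}.
\end{equation}
Here $\A$ is the approximation error of the surrogate. The function $\psi$ is linear for
hinge loss and locally quadratic for the exponential, logistic and squared hinge
losses. Later work studies efficiency in parametric surrogate models (Bennett and
Kallus, 2020), general losses and kernels (Wang, 2026), and kernel ridge learners
under a margin condition (Barnhard et al., 2026). When the optimal \emph{rule} is
what the space approximates, the benchmark for convex methods is the oracle
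inequality for support vector machines of Steinwart and Christmann (2008,
Theorem 7.23), which involves no nuisance functions.

We propose sum-of-squares augmentation and relaxation learning (SOAR). It solves
$O(\log^2n)$ semidefinite programs. With margin exponent $\kappa\ge0$ and
$q=(2+2\kappa)/(2+\kappa)$, its expected regret is at most a multiple of
\begin{equation}\label{new}
\B(\lambda)+\Big(\frac{\log n}{n\lambda^{v/2}}\Big)^{1/(2/q-v/2)}
+n^{-\max(\alpha+\beta,\;q\alpha,\;q\beta)} .
\end{equation}
The case $\kappa=0$ imposes no margin condition, and the case $v=2$ imposes no
entropy condition. The approximation error $\B$ is at most of the order of that of
hinge loss when the approximating scores are bounded, and it can be as small as
its square. For every $\kappa>0$ the second term has a better exponent than that of
Steinwart and Christmann. We prove a lower bound that matches the resulting rate up
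to a logarithm. We know of no earlier polynomial-time method that attains this rate,
even with known nuisance functions. EARL does not satisfy \eqref{new} for any of
its four losses.

Several ingredients are borrowed. Diakonikolas et al.\ (2020) used squared
polynomials, found by semidefinite programming, to certify that a halfspace is
suboptimal. Marteau-Ferey et al.\ (2020) introduced positive operator models for
nonnegative functions. Our update resembles conservative policy iteration (Kakade
and Langford, 2002), and our preconditioning step is a kernel dictionary in the
manner of Engel et al.\ (2004). What is new is that a bounded sum of squares
removes a fixed fraction of the regret in each round, at a statistical cost that
is optimal up to a logarithm.

Section 2 defines the estimator and Section 3 states its properties. Section 4
compares it with EARL in two examples, and Section 5 lists open questions. Proofs
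are in the Appendix.

\section{Methods}
\subsection{Background and preliminaries}

We observe $n$ independent copies of $(X,A,Y)$, with covariates
$X\in\mathbb R^p$, treatment $A\in\{-1,1\}$ and an outcome $Y$ for which large
values are preferred. Consistency and strong ignorability are assumed throughout.
Write $\pi(a;x)=P(A=a\mid X=x)$ and $Q(x,a)=E(Y\mid X=x,A=a)$, and put
\[
C(x)=Q(x,1)-Q(x,-1),\qquad \Delta=|C|,\qquad d^*=\sgn(C),
\]
with $\sgn(0)=1$. A function $g$ with values in $[-1,1]$ defines the randomized
rule that gives treatment $1$ with probability $(1+g)/2$. Its regret is
\[
\R(g)=E\{\Delta(1-d^*g)/2\}.
\]
For a deterministic rule $d$ this is the usual value difference $V(d^*)-V(d)$.
Since $d^*g\le0$ wherever $\sgn(g)\neq d^*$, we have $\R\{\sgn(g)\}\le2\R(g)$.

Let $\F$ be a separable reproducing kernel Hilbert space with norm $\|\cdot\|$
and measurable kernel $k$, scaled so that $k(x,x)\le1$. Write $k_x=k(x,\cdot)$.
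We use $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms under the law of $X$, and $\pn$
for the average over a subsample of size $N$.

\subsection{Augmentation for the value function}

Let $\hat\pi$ and $\hat Q$ be fitted on separate data. Suppose that
$|Y|,|\hat Q|\le M_Q$ and $\pi,\hat\pi\ge L_\Pi>0$, and put $\omega=6M_Q/L_\Pi$.
The augmented scores of Robins et al.\ (1994),
\[
\hat W_a=\hat Q(X,a)+I(A=a)\{Y-\hat Q(X,a)\}/\hat\pi(a;X),
\]
satisfy $|\hat W_a|\le\omega/2$ and, given the fitted functions,
\begin{equation}\label{bias}
E(\hat W_a\mid X)=Q(X,a)+b_a(X),\quad
b_a(x)=\Big\{1-\frac{\pi(a;x)}{\hat\pi(a;x)}\Big\}\{\hat Q(x,a)-Q(x,a)\}.
\end{equation}
For one of the four losses $\phi$, EARL minimizes over $f\in\F$ the sum of
$\lambda\|f\|^2$ and the sample mean of
\begin{equation}\label{earl}
\sum_a|\hat W_a|\,\phi\{a\,\sgn(\hat W_a)f\}
=\sum_a\hat W_a\phi(af)+\sum_a(\hat W_a)_-\{\phi(f)+\phi(-f)\},
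\end{equation}
where $z_-=\max(-z,0)$. The last sum is not linear in the scores, so its bias need
not have the product form \eqref{bias}. Section 4.1 shows that this invalidates
\eqref{old}. The sum vanishes if $\omega$ is added to both $Y$ and $\hat Q$, a change
that leaves every regret as it was. We call the resulting estimator \emph{shifted
EARL}. Our own estimator uses the scores only linearly, through
$Z=(\hat W_1-\hat W_{-1})/\omega\in[-1,1]$.

\subsection{Sum-of-squares augmentation and relaxation learning (SOAR)}

Let $g$ be the current rule, so that $w_a=(1-ag)/2$ is the probability that it does
not give treatment $a$. For a function $S\ge0$ write $\bar S=\min(S,1)$. Given
$S_1,S_{-1}\ge0$, switch a patient from $-a$ to $a$ with probability $\bar S_a$.
The new rule is
\begin{equation}\label{update}
g^+=g+(1-g)\bar S_1-(1+g)\bar S_{-1}\in[-1,1].
\end{equation}
Define the gain $\Gamma_a(S)=E(aCw_a\bar S)$. The next result is proved in Appendix A.

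\begin{lem}\label{gain}
(a) $\R(g)-\R(g^+)=\Gamma_1(S_1)+\Gamma_{-1}(S_{-1})$.

(b) Let $c_0\ge2$, let $f$ be a function and $\U$ a set, and put
$S_a=(1+af)^2I(X\notin\U)/c_0$. Then
\[
\Gamma_1(S_1)+\Gamma_{-1}(S_{-1})\ge
\big[2\R(g)-2E\{\Delta I(X\in\U)\}-E\{\Delta(f-d^*)^2\}\big]/c_0 .
\]
\end{lem}

Thus a pair of squares removes a fixed fraction of the regret until that regret is
comparable with $E\{\Delta(f-d^*)^2\}$. To search for such a pair by convex
programming, take a feature map $\Phi$ with $\|\Phi(x)\|\le1$ and consider
$S_M(x)=\langle\Phi(x),M\Phi(x)\rangle$ for positive semidefinite operators $M$.
For each $a$ we solve
\begin{equation}\label{sdp}
\min_{M\succeq0}\ \pn\ell_{a,M}+\mu\,\tr M,\qquad
\ell_{a,M}=w_a(X)\big[-aZ\bar S_M(X)+2\{S_M(X)-1\}_+\big].
\end{equation}
As a function of $S_M(X)$ the bracket is piecewise linear, with slopes $-aZ\le1$
and then $2$, so it is convex. Compressing $M$ to the span of the $N$ observed
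features leaves the loss unchanged and does not increase the trace. Hence
\eqref{sdp} is a semidefinite program of size $O(N)$. The loss is at least $-1$ and the
objective vanishes at $M=0$, so every minimizer has $\tr M\le1/\mu$. We accept any
$\hat M_a\succeq0$ with trace at most $1/\mu$ whose objective is within $1/n$ of the
minimum.

\subsection{SOAR via sample splitting}

Let $K=\lceil\log^2n\rceil$. Take disjoint subsamples $I_0,I_1,\dots,I_K$ with
$|I_0|=\lfloor n/2\rfloor$ and $|I_l|=\lfloor n/\{8(K-l+1)^2\}\rfloor$ for $l\ge1$. We
assume that $n$ is large enough for these to be nonempty. More than a quarter of the
data remains for validation. Given $0<\lambda\le\mu\le1$, proceed as follows.
\begin{enumerate}
\item Fit $\hat\pi$ and $\hat Q$ on $I_0$.
\item Start from $\Sigma=(\lambda/\mu)I$ and an empty list $\J$. Go through the first
$\lceil1/\mu\rceil$ covariate vectors in $I_0$, or all of them if there are fewer.
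Whenever $\langle k_x,\Sigma^{-1}k_x\rangle>1$, add $x$ to $\J$ and add $k_x\otimes k_x$
to $\Sigma$. With the final $\Sigma$, put
\[
\U=\{x:\langle k_x,\Sigma^{-1}k_x\rangle>1\},\qquad
\Phi(x)=2^{-1/2}(1,\Sigma^{-1/2}k_x)\,I(x\notin\U).
\]
\item Put $g_0=0$. For $l=1,\dots,K$, solve \eqref{sdp} on $I_l$ for $a=\pm1$ with
$g=g_{l-1}$, and obtain $g_l$ from \eqref{update} with $S_a=S_{\hat M_a}$.
\item Return $\hat d=\sgn(g_K)$.
\end{enumerate}
By the Woodbury identity, inner products of features can be computed from kernel
evaluations. The procedure therefore uses only matrix algebra and $2K$ semidefinite
programs of size $O(n)$, solved to accuracy $1/n$.

\section{Theoretical properties}

We make the following assumptions.

\begin{assumption}\label{a1}
$|Y|\le M_Q$, $|\hat Q|\le M_Q$, $\pi\ge L_\Pi$ and $\hat\pi\ge L_\Pi$.
\end{assumption}
\begin{assumption}\label{a2}
Either $v=2$, or $0<v<2$ and the unit ball $\F_1$ of $\F$ has covering numbers with
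$\log N\{\epsilon,\F_1,L_2(P')\}\le c\epsilon^{-v}$ for all $\epsilon\in(0,1]$ and all
finitely supported probability measures $P'$.
\end{assumption}
\begin{assumption}\label{a3}
For some $\alpha,\beta\ge0$ and for $a=\pm1$,
$E\|\hat\pi(a;\cdot)-\pi(a;\cdot)\|_2^2\le c'n^{-2\alpha}$ and
$E\|\hat Q(\cdot,a)-Q(\cdot,a)\|_2^2\le c'n^{-2\beta}$.
\end{assumption}
\begin{assumption}\label{a4}
For some $\kappa\ge0$, $P\{\Delta(X)\le y\}\le C_\Delta y^\kappa$ for all $y>0$.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} are those of Zhao et al.\ (2019), with their entropy
condition read on the unit ball. We also allow $v=2$, and we allow $\alpha$ or $\beta$
to be zero, which covers a misspecified working model. Uniform convergence of the
nuisance estimators is not required. Assumption \ref{a4} always holds with $\kappa=0$.
Throughout,
\[
q=\frac{2+2\kappa}{2+\kappa},\qquad \zeta=\max(\alpha+\beta,\ q\alpha,\ q\beta).
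\]
Constants implied by $\lesssim$ depend only on $v$, $\kappa$, the constants in the
assumptions and the number $B$ below.

We begin with a valid replacement for \eqref{old}. Let
$\R_\phi(f)=E\sum_a\{Q(X,a)+\omega\}\phi\{af(X)\}$, let $\R_\phi^*$ be its infimum over
measurable $f$, and put
\[
\A(\lambda)=\inf_{f\in\F}\{\lambda\|f\|^2+\R_\phi(f)\}-\R_\phi^* .
\]
This is the approximation error of Zhao et al.\ for the outcome $Y+\omega$. The
following proposition is proved in Appendix B by standard arguments.

\begin{prop}\label{repair}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. Let $\hat f$ be shifted EARL, fitted
on $I_1\cup\dots\cup I_K$. With $j=1$ for hinge loss and $j=2$ for the other three losses,
\[
\big[E\,\R\{\sgn(\hat f)\}\big]^j\lesssim\A(\lambda)+(n\lambda)^{-1}+n^{-(\alpha+\beta)} .
\]
\end{prop}

For SOAR, fix any $B\ge1$; the algorithm does not use it. Define
\[
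\B(\lambda)=\inf_{f\in\F}\big[\lambda\|f\|^2+E\{\Delta(f-d^*)^2\}+E(|f|-B)_+^2\big].
\]
Our main result is proved in Appendix C.

\begin{thm}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $0<\lambda\le\mu\le1$. Then
\begin{equation}\label{gen}
E\,\R(\hat d)\lesssim\B(\lambda)+\mu\Big(\frac\mu\lambda\Big)^{\frac v{2-v}}
+\Big(\frac{\log n}{n\mu}\Big)^{1+\kappa}+n^{-\zeta}.
\end{equation}
For $v=2$ we require $\mu=\lambda$ and read the second term as $\lambda$. In particular, let
\[
\delta=\Big(\frac{\log n}{n\lambda^{v/2}}\Big)^{1/(2/q-v/2)},\qquad
\mu=\lambda^{v/2}\big[\min\{1,\max(\lambda,\delta)\}\big]^{1-v/2}.
\]
Then
\begin{equation}\label{opt}
E\,\R(\hat d)\lesssim\B(\lambda)+\delta+n^{-\zeta}.
\end{equation}
\end{thm}

The first term of \eqref{opt} is the approximation error. For hinge loss, direct
calculation shows that $\R_\phi(f)-\R_\phi^*$ is of the same order as
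$E(\Delta|f-d^*|)+E(|f|-1)_+$. Hence $\B(\lambda)\lesssim\A(\lambda)$ whenever the infimum
in $\A(\lambda)$ is approached, to within a constant factor, by functions bounded by $B$.
The two can be far apart. A score that differs from $d^*$ by $\epsilon$ everywhere
costs order $\epsilon$ in $\A$ and order $\epsilon^2$ in $\B$.

The second term is the estimation error. Even for $\kappa=0$ we have
$\delta\le\lambda+\log n/(n\lambda)$ by Young's inequality. For hinge loss with known
weights, and under a distribution-dependent entropy condition, Steinwart and
Christmann (2008) obtain $n^{-1}\lambda^{-v/2}$ raised to the power
\[
1\Big/\Big\{\frac2q-\frac v2+\frac{v\kappa}{2+2\kappa}\Big\}.
\]
Theorem \ref{main} removes the last summand.

The third term is the cost of the nuisance estimators. The factor $\lambda^{-1/2}$ in
\eqref{old} is gone, and a margin condition can make this term smaller than the product
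$n^{-(\alpha+\beta)}$. It tends to zero if either $\alpha$ or $\beta$ is positive.

\begin{remark}\label{rate}
Suppose that $\B(\lambda)\le C_\B\lambda^\gamma$ on $(0,1]$ for some $\gamma\in(0,1]$, and define $r$ by
\[
\frac1r=\frac{2+\kappa}{1+\kappa}+\frac{v(1-\gamma)}{2\gamma}.
\]
Then $\lambda=(\log n/n)^{r/\gamma}$ gives $E\,\R(\hat d)\lesssim(\log n/n)^r+n^{-\zeta}$.
For example, let $v=3/2$, $\kappa=3$, $\gamma=3/4$ and $\alpha=\beta=1/3$. Our rate is
$(\log n/n)^{2/3}$. If $\A(\lambda)\asymp\lambda^{\gamma}$ for hinge loss, then \eqref{old} is at
best $n^{-4/11}$, and the bound of Steinwart and Christmann is $n^{-16/33}$ with known
nuisance functions.
\end{remark}

We next show that the exponents cannot be improved. Call $\F$ \emph{rich} if there is a
cube $D_0$ with the following property. For each $J\ge0$ there are cubes $D_1,\dots,D_J$,
disjoint from each other and from $D_0$, such that every $\sigma\in\{-1,1\}^J$ admits an
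$f\in\F$ with
\[
|f|\le1,\qquad f=1\text{ on }D_0,\qquad f=\sigma_j\text{ on }D_j,\qquad \|f\|\le c''(1+J)^{1/v}.
\]
For $v<2$, the Sobolev space of order $p/v$ on $[0,1]^p$ satisfies Assumption \ref{a2}
(Birman and Solomjak, 1967) and is rich. Indeed, a signed sum of $J$ disjoint bumps of
width $\asymp J^{-1/p}$ has Sobolev norm $O(J^{s/p})$ for every integer order $s$, and hence
for every real $s\ge0$ by interpolation. For $v=2$, one may take the functions that are
constant on each of a sequence of disjoint cubes, with the $\ell_2$ norm.

Let $\mathcal P_n$ be the set of triples $(P,\hat\pi,\hat Q)$, with nonrandom $\hat\pi$ and $\hat Q$,
that satisfy Assumptions \ref{a1}, \ref{a3} and \ref{a4} and have $\B(\lambda)\le C_\B\lambda^\gamma$
on $(0,1]$. The next theorem is proved in Appendix D.

\begin{thm}\label{lower}
Suppose that $\F$ is rich and satisfies Assumption \ref{a2}. Let $L_\Pi\le1/4$ and $c'\ge1$,
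and let $C_\Delta$ and $C_\B$ be sufficiently large constants. Put
$\varrho=\max\{q\beta,\min(r,\zeta)\}$. Then, with constants that do not depend on $n$,
\[
n^{-\varrho}\lesssim\inf_{\tilde d}\ \sup_{\mathcal P_n}E\,\R(\tilde d)\lesssim n^{-\varrho}(\log n)^r,
\]
where $\tilde d$ ranges over all estimators that use the data, $\hat\pi$ and $\hat Q$. The upper
bound is attained by SOAR if $q\beta\le r$, and otherwise by the plug-in rule
$\sgn\{\hat Q(\cdot,1)-\hat Q(\cdot,-1)\}$.
\end{thm}

The exponents need not be known. Given rules $d_1,\dots,d_L$ built without the validation
sample, let $d^{\rm sel}$ maximize the mean of $Zd_j(X)$ on that sample. The following
corollary is proved in Appendix E.

\begin{cor}\label{select}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4},
\[
E\,\R(d^{\rm sel})\le3\min_jE\,\R(d_j)+O\big[n^{-\zeta}+\{\log(2L)/n\}^{q/2}\big].
\]
\end{cor}

Take as candidates the plug-in rule, SOAR, and shifted EARL with each loss, with tuning
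parameters in $\{2^{-i}:0\le i\le\log^2n\}$. Then $\log L\lesssim\log\log n$, and rounding the
tuning parameters to this grid changes our bounds only by constants. If $\beta\le1/2$, so
that $\varrho\le q/2$, this single polynomial-time estimator attains $n^{-\varrho}$ up to a
logarithmic factor. It also obeys the regret bound of Proposition \ref{repair} for all four
losses at once, up to an additive term of order $(\log\log n/n)^{1/2}$.

\begin{remark}
The laws in our lower bound also have $\A(\lambda)\lesssim\lambda^\gamma$ for hinge loss, with
approximating functions bounded by $1$. So $\varrho$ is also the minimax exponent in the
hinge-loss model of Zhao et al.\ (2019) with bounded approximants. We do not claim that
$\B\lesssim\A$ for unbounded approximants or for the smooth losses. In those cases our
improvement on \eqref{old} is Proposition \ref{repair}.
\end{remark}

\section{Analytical examples}

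\subsection{Failure of the earlier bound}

Let $X$ be uniform on $[-1,1]$, $\pi=\hat\pi=1/2$ and $Q(x,a)=1+ax/2$. Let
$Y=Q(X,A)(1+\xi/2)$, where $\xi$ is an independent random sign. Take
$\hat Q(x,a)=Q(x,a)+hI(x>0)$ with $h=n^{-1/20}$. Use squared hinge loss,
$\lambda=n^{-1/2}$, and scores $f=\theta_0+\theta_1x$ with the Euclidean norm.

The assumptions of Zhao et al.\ hold with $v=1$, $\alpha=1$ and $\beta=1/20$. The true
weights are nonnegative, and the function $c_m$ in their constants equals $2$. The
surrogate risk is minimized by $x/2\in\F$, so their approximation error is at most
$\lambda/4$. Thus \eqref{old} is $O(n^{-3/10})$, and their theorem gives regret $O(n^{-3/20})$.

However, $\sum_a(\hat W_a)_-=hI(X>0,\xi=-1)$. By \eqref{earl}, on the set
$|\theta_0|+|\theta_1|<1$ the expected loss equals a constant plus
\[
2E(f-X/2)^2+hE\{I(X>0)f^2\}.
\]
The minimizer has $\theta_1=1/2+O(h)$ and $\theta_0=-h/16+O(h^2)$. The penalized sample
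criterion is convex. On the same set it is quadratic, with coefficients within
$O_p(n^{-1/2})$ of these. So every fold estimator, and hence their average, changes sign at
$x=\{1+o_p(1)\}h/8$. The regret is $\{1+o_p(1)\}h^2/256\asymp n^{-1/10}$, which contradicts
the stated bound.

\subsection{EARL does not attain the new bound}

The idea of this example goes back to Long and Servedio (2010). Let $\epsilon=n^{-1/2}$, and let
$X$ take the values $x_1,x_2,x_3$ with probabilities $(1-\epsilon)/2$, $(1-\epsilon)/2$ and $\epsilon$.
Let $Y=Q(X,A)$, where $Q(x,1)=1$ and $Q(x,-1)=2,3,2$ at the three points. The nuisance
functions are known, so $\hat W_a=Q(X,a)$, and $d^*\equiv-1$. For a constant $D$, let $\F$
consist of the functions whose values satisfy $-f=(s,\ s-D\epsilon t,\ t)$, with
$\|f\|^2=2(s^2+t^2)$.

Taking $s=t=1$ gives $\B(\lambda)\lesssim\lambda+1/n$ for large $n$. Assumption \ref{a4} holds for
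every $\kappa$, so SOAR has regret $O\{(\log n/n)^{(1+\kappa)/(2+\kappa)}\}$ for any chosen $\kappa$.

For EARL, the loss at $x_j$ as a function of $z=-f(x_j)$ is
$L_j(z)=Q(x_j,-1)\phi(z)+\phi(-z)$. There are $z_0,c_1>0$ such that subgradients of $L_1$ are
at least $c_1$ for $z>z_0$, and those of $L_2$ are at most $-c_1$ for $z<z_0$. For hinge loss
take $z_0=1$. For the other losses take $z_0$ between the minimizers of $L_1$ and $L_2$.
With probability tending to one, the sample proportions satisfy $p_1,p_2\ge1/3$ and
$p_3\le2\epsilon$. At a minimizer there are subgradients $y_j$ of $L_j$ with
\[
p_1y_1+p_2y_2+4\lambda s=0,\qquad -D\epsilon p_2y_2+p_3y_3+4\lambda t=0 .
\]
Suppose that $t>0$. If $s>z_0$, the first equation gives $p_2y_2\le-c_1/3$. If $s\le z_0$, the
same inequality holds because $s-D\epsilon t<z_0$. Also $y_3\ge L_3'(0)\ge-2$. The second
equation is then impossible once $D>12/c_1$.

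Hence $f(x_3)\ge0$, for every fold and for their average. With any of the four losses and any
$\lambda$, EARL has regret at least $n^{-1/2}$ with probability tending to one. The same
argument, with other constants, applies to shifted EARL.

\section{Discussion}

A short sequence of semidefinite programs attains, up to a logarithm, the minimax regret
for rules that a kernel space approximates in effect-weighted mean square. The results are
theoretical. The programs are larger than those of EARL, the constants are not optimized, and
we have not studied numerical performance.

Three questions remain open. We do not know whether the factor $\log n$, which comes from
matrix concentration, can be removed. We do not know whether the term $E(|f|-B)_+^2$ in $\B$
can be weakened to $E(|f|-B)_+$ in polynomial time. Finally, we do not claim that Proposition
\ref{repair} is optimal for the smooth losses.

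\appendix
\section*{Appendix}

Changing the unit of $Y$ affects only constants, so in the proofs of upper bounds we take
$\omega=1$. Then $\Delta\le1$ and $E(Z\mid X)=C+b$, where $b=b_1-b_{-1}$. We write $P$ for
expectation over a new observation with all fitted objects held fixed, and $\varepsilon_i$ for
independent random signs. Two published inequalities are used.

\emph{Contraction} (Meir and Zhang, 2003). If the functions $h_i$ are $L$-Lipschitz, then for
arbitrary real functions $t_i(\theta)$ and $c(\theta)$,
\[
E\sup_\theta\Big[\sum_i\varepsilon_ih_i\{t_i(\theta)\}+c(\theta)\Big]\le
E\sup_\theta\Big[L\sum_i\varepsilon_it_i(\theta)+c(\theta)\Big].
\]

\emph{Matrix moment bound} (Tropp, 2012, by iterating Corollary 3.3 with Lemma 4.3). For fixed
symmetric matrices $H_i$ of dimension $m$ and any $s>0$,
\[
E\,\tr\exp\Big(s\sum_i\varepsilon_iH_i-\frac{s^2}2\sum_iH_i^2\Big)\le m .
\]

\section{Proof of Lemma \ref{gain} and a margin lemma}

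Part (a) follows from $\R(g)-\R(g^+)=E\{C(g^+-g)\}/2$ and $g^+-g=2\sum_aaw_a\bar S_a$.

For (b), put $e=w_{d^*}$, so that $\R(g)=E(\Delta e)$ and $w_{-d^*}=1-e$. Then
\[
\sum_a\Gamma_a(S_a)=E\big[\Delta\{e(\bar S_1+\bar S_{-1})-\bar S_{-d^*}\}\big].
\]
Outside $\U$ we have $\bar S_1+\bar S_{-1}\ge2/c_0$, because $(1+f)^2+(1-f)^2\ge2$. Everywhere
$\bar S_{-d^*}\le(f-d^*)^2/c_0$. This proves (b). \qed

\begin{lem}\label{margin}
Let $\epsilon_b=\min(\|b\|_1,\|b\|_2^q)$. Then $E\epsilon_b\lesssim n^{-\zeta}$. Moreover, for
$\eta\in(0,1)$, $s\ge0$ and any function $h$ with values in $[0,1]$,
\begin{align}
sPh&\le\eta P(\Delta h)+C_\eta s^{1+\kappa},\label{m1}\\
s(Ph)^{1/2}&\le\eta P(\Delta h)+C_\eta s^q,\label{m2}\\
P(|b|h)&\le\eta P(\Delta h)+C_\eta\epsilon_b.\label{m3}
\end{align}
\end{lem}
\begin{proof}
By \eqref{bias} and the Cauchy--Schwarz inequality, $E\|b_a\|_1\lesssim n^{-(\alpha+\beta)}$.
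Both factors of $b_a$ are bounded, so $E\|b_a\|_2^2\lesssim n^{-2\max(\alpha,\beta)}$. As $q<2$,
Jensen's inequality gives the first claim.

For $y>0$ we have $Ph\le C_\Delta y^\kappa+P(\Delta h)/y$, and $y=s/\eta$ gives \eqref{m1}. Next,
$s(Ph)^{1/2}\le s^{2/(2+\kappa)}Ph+s^q$, and \eqref{m1} applied to the first term gives \eqref{m2}.
Finally, $P(|b|h)\le\min\{\|b\|_1,\|b\|_2(Ph)^{1/2}\}$, which gives \eqref{m3}.
\end{proof}

\section{Proof of Proposition \ref{repair}}

Condition on $I_0$. Let $\ell_f=\sum_a(\hat W_a+1)\phi(af)$, and let $f^\flat$ be $f$ truncated to
$[-2,2]$. For $c_1,c_2\in[1/2,3/2]$, all minimizers of the convex function $c_1\phi(z)+c_2\phi(-z)$
lie in $[-\log3,\log3]$. Hence $\ell_{f^\flat}\le\ell_f$. Also $\ell_{f^\flat}$ is an $L$-Lipschitz function
of $f(X)$ for an absolute constant $L$. Symmetrization and contraction give
\[
E\sup_f\{(P-\pn)\ell_{f^\flat}-\lambda\|f\|^2\}
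\le2E\sup_f\{L\pn(\varepsilon f)-\lambda\|f\|^2/2\}\le L^2/(N\lambda).
\]
By the definition of $\hat f$ it follows that, for every $f\in\F$,
\begin{equation}\label{basic0}
E\,P\ell_{\hat f^\flat}\le P\ell_f+\lambda\|f\|^2+L^2/(N\lambda).
\end{equation}

Let $e_x(z)$ be the excess of $\sum_a\{Q(x,a)+1\}\phi(az)$ over its minimum in $z$, so that
$\R_\phi(f)-\R_\phi^*=Pe_X\{f(X)\}$. By \eqref{bias}, $P\ell_f=\R_\phi(f)+\sum_aP\{b_a\phi(af)\}$.
For $|z|\le3$, $\phi(\pm z)$ is bounded. For $|z|>3$, convexity and compactness of the range of
the weights give $e_x(z)\gtrsim1$, and therefore $\phi(z)+\phi(-z)\lesssim e_x(z)$. Since $|b_a|\le1$,
\[
|P\ell_f-\R_\phi(f)|\lesssim\textstyle\sum_a\|b_a\|_1+\R_\phi(f)-\R_\phi^* ,
\]
and the last difference can be omitted when $|f|\le3$. Substitute into \eqref{basic0}, average over
$I_0$ and take the infimum over $f$. As $N\asymp n$, this gives
\[
E\R_\phi(\hat f^\flat)-\R_\phi^*\lesssim\A(\lambda)+(n\lambda)^{-1}+n^{-(\alpha+\beta)}.
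\]

If $\sgn(z)\ne d^*(x)$, then $e_x(z)\ge e_x(0)$ by convexity. For hinge loss $e_x(0)=\Delta(x)$. For the
other losses $e_x(0)\gtrsim\Delta(x)^2$, since $|e_x'(0)|\asymp\Delta(x)$ and $e_x''$ is bounded on $(-1,1)$.
Jensen's inequality completes the proof. \qed

\section{Proof of Theorem \ref{main}}

Regrets are at most $1$. We may therefore assume that $\mu\ge\log n/n$, and that $n$ is large enough
for $N_0=\lceil1/\mu\rceil\le|I_0|$. Put $\nu=v/2$, and let $J_*=(\mu/\lambda)^{v/(2-v)}$, with $J_*=1$
if $v=2$. The first lemma uses the determinant argument of Srinivas et al.\ (2010).

\begin{lem}\label{dict}
$|\J|\lesssim J_*$ and $E\,P(X\in\U)\lesssim\mu J_*$. Moreover, for every $f\in\F$,
\[
\mu E\|\Sigma^{1/2}f\|^2\lesssim\lambda\|f\|^2+\mu J_*+P(|f|-B)_+^2 .
\]
\end{lem}
\begin{proof}
If $v=2$, then $\Sigma=I$ initially and no point is ever added. Let $v<2$ and $J=|\J|\ge1$. Let
$\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $J^{-1}\sum_{x\in\J}k_x\otimes k_x$, and let $P'$ be
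uniform on the list $\J$. The image of $\F_1$ in $L_2(P')$ contains an $i$-dimensional ball of radius
$\sigma_i^{1/2}\le1$. By comparison of volumes, at least $2^i$ balls of half that radius are needed to
cover it. Assumption \ref{a2} thus gives $\sigma_i\lesssim i^{-1/\nu}$.

Each addition to $\J$ multiplies $\det(\mu\Sigma/\lambda)$ by $1+\langle k_x,\Sigma^{-1}k_x\rangle>2$.
Therefore, for a constant $c_2$,
\[
J\log2\le\sum_i\log(1+J\mu\sigma_i/\lambda)
\le\int_0^\infty\log\{1+c_2(J\mu/\lambda)z^{-1/\nu}\}\,dz\lesssim(J\mu/\lambda)^\nu .
\]
Rearranging gives $J\lesssim J_*$.

Let $\U_i$ be the set on which $\langle k_x,\Sigma^{-1}k_x\rangle>1$ after $i$ points have been examined.
These sets decrease because $\Sigma$ increases. Hence
\[
E|\J|=\sum_{i=1}^{N_0}E\,P(X\in\U_{i-1})\ge N_0\,E\,P(X\in\U),
\]
which gives the second claim. Finally,
\[
\|\Sigma^{1/2}f\|^2=\frac\lambda\mu\|f\|^2+\sum_{x\in\J}f(x)^2
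\le\frac\lambda\mu\|f\|^2+2B^2|\J|+2\sum_{i=1}^{N_0}\{|f(X_i)|-B\}_+^2 ,
\]
and $\mu N_0\le2$.
\end{proof}

Now consider one round with $N$ observations, conditionally on $I_0$ and all earlier subsamples. Fix $a$,
and write $\ell_M=\ell_{a,M}$, $t_M=w_aS_M$ and
\[
u=\frac{27\log n}{N\mu}.
\]
The next lemma is an offset bound in the sense of Liang et al.\ (2015). It is where the sum-of-squares
structure is used.

\begin{lem}\label{offset}
If $u\le1$, then
\[
E\sup_{M\succeq0,\ \tr M\le1/\mu}\big\{(P-\pn)\ell_M-2uPt_M-\mu\,\tr M\big\}\le1/n .
\]
\end{lem}
\begin{proof}
We have $\ell_M=-aZ\min(t_M,w_a)+2(t_M-w_a)_+$. So at each observation $h_M=\ell_M-ut_M$ is a
$3$-Lipschitz function of $t_M$. The expression in braces equals
\[
(P-\pn)h_M-u(P+\pn)t_M-\mu\,\tr M .
\]
Replace $P$ by the average over an independent copy of the sample, using Jensen's inequality. The last two
terms are unchanged when an observation is exchanged with its copy, so random signs may be inserted in the
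first. Splitting the supremum in two and applying contraction bounds the expectation by
\begin{equation}\label{sym}
2E\sup_M\big\{3\pn(\varepsilon t_M)-u\pn t_M-\mu\,\tr M/2\big\}
=\frac6{N\mu}E\Big(\Lambda-\frac{N\mu}6\Big)_+ .
\end{equation}
Here $H_i=w_a(X_i)\,\Phi(X_i)\otimes\Phi(X_i)$, so that $t_M(X_i)=\tr(MH_i)$, and $\Lambda$ is the largest
eigenvalue of $\sum_i(\varepsilon_i-u/3)H_i$.

Given the data, the $H_i$ act on a space of dimension at most $N$. Since $0\preceq H_i\preceq I$, we have
$H_i^2\preceq H_i$. The matrix moment bound with $s=2u/3$ and Markov's inequality therefore show that
$\Lambda>z$ has probability at most $Ne^{-2uz/3}$ for $z>0$. Integrating, \eqref{sym} is at most
\[
\frac9{u\mu}e^{-uN\mu/9}=\frac{N}{3n^3\log n}\le\frac1n .\qedhere
\]
\end{proof}

\paragraph{One round.}
Let $g$ be the current rule, and suppose that $u\le1$. Abbreviate $\Gamma_a(S_M)$ to $\Gamma_a(M)$, and define
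\[
T_a(M)=P(\Delta w_a\bar S_M),\qquad O_a(M)=P\{w_a(S_M-1)_+\}.
\]
Then
\[
P\ell_M=-\Gamma_a(M)-P(abw_a\bar S_M)+2O_a(M),\qquad Pt_M=P(w_a\bar S_M)+O_a(M).
\]
Moreover,
\begin{equation}\label{local}
T_a(M)+\Gamma_a(M)=2P\{\Delta w_a\bar S_MI(d^*=a)\}\le2\R(g).
\end{equation}
Put $c_0=4(1+B)^2$ and $\eta=1/(12c_0)$. Apply \eqref{m1} with $s=2u$, and also \eqref{m3}, to
$h=w_a\bar S_M$. Then use \eqref{local} to eliminate $T_a(M)$. For a constant $c_3$ and every $M\succeq0$ we obtain
\begin{align}
P\ell_M-2uPt_M&\ge-(1-2\eta)\Gamma_a(M)-4\eta\R(g)-c_3(u^{1+\kappa}+\epsilon_b),\label{lo}\\
P\ell_M&\le-(1+\eta)\Gamma_a(M)+2\eta\R(g)+2O_a(M)+c_3\epsilon_b.\label{up}
\end{align}
In \eqref{lo} we dropped the nonnegative term $2(1-u)O_a(M)$.

Fix $f\in\F$. Let $m_a=(2/c_0)^{1/2}(1,a\Sigma^{1/2}f)$ and $M_a^\circ=m_a\otimes m_a$. Then
\[
S_{M_a^\circ}=(1+af)^2I(X\notin\U)/c_0,\qquad \tr M_a^\circ\le1+\|\Sigma^{1/2}f\|^2 .
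\]
If $S_{M_a^\circ}>1$, then $|f|>2B+1$, so $1+|f|\le2(|f|-B)$. It follows that
$O_a(M_a^\circ)\le P(|f|-B)_+^2$.

The objective \eqref{sdp} at $\hat M_a$ exceeds its value at $M_a^\circ$ by at most $1/n$, and $M_a^\circ$ does not
depend on the current subsample. Lemma \ref{offset} therefore gives
\[
E\big(P\ell_{\hat M_a}-2uPt_{\hat M_a}\big)\le P\ell_{M_a^\circ}+\mu\,\tr M_a^\circ+2/n .
\]
Use \eqref{lo} on the left and \eqref{up} on the right, sum over $a$, and apply both parts of Lemma \ref{gain}.
With
\[
\Theta=P\{\Delta(f-d^*)^2\}+P(|f|-B)_+^2+P(X\in\U)+\mu(1+\|\Sigma^{1/2}f\|^2)+\epsilon_b ,
\]
and using $1/n\le\mu$, we obtain
\[
(1-2\eta)\{\R(g)-E\R(g^+)\}\ge\Big\{\frac{2(1+\eta)}{c_0}-12\eta\Big\}\R(g)-c_4(\Theta+u^{1+\kappa}).
\]
The coefficient of $\R(g)$ on the right is at least $1/c_0$. Hence
\begin{equation}\label{contract}
E\R(g^+)\le(1-1/c_0)\R(g)+c_5(\Theta+u^{1+\kappa}).
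\end{equation}
Taking $c_5\ge1$, this also holds when $u>1$.

\paragraph{All rounds.}
In round $K-j+1$ we have $u\lesssim j^2\log n/(n\mu)$. Iterating \eqref{contract} gives
\[
E\R(g_K)\lesssim(1-1/c_0)^K+\sum_{j\ge1}(1-1/c_0)^{j-1}
\Big\{E\Theta+j^{2+2\kappa}\Big(\frac{\log n}{n\mu}\Big)^{1+\kappa}\Big\}.
\]
The series converges, and $(1-1/c_0)^K\lesssim1/n\le\mu$. Bound $E\Theta$ by Lemmas \ref{margin} and \ref{dict}, take
the infimum over $f$, and use $\R(\hat d)\le2\R(g_K)$. This proves \eqref{gen}.

For \eqref{opt} we may assume that $\delta\le1$. The stated $\mu$ lies in $[\lambda,1]$ and has
$\mu J_*\le\max(\lambda,\delta)$. Since $2/q-1=1/(1+\kappa)$,
\[
\frac{\log n}{n\mu}\le\frac{\delta^{2/q-\nu}}{\delta^{1-\nu}}=\delta^{1/(1+\kappa)} .
\]
Thus $E\R(\hat d)\lesssim\B(\lambda)+\lambda+\delta+n^{-\zeta}$, and it remains to remove $\lambda$. If
$\|f\|\ge1/2$, then $\lambda\le4\lambda\|f\|^2$. Otherwise $|f|\le1/2$ everywhere, and
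$P\Delta\le4P\{\Delta(f-d^*)^2\}$. So $\min(\lambda,P\Delta)\le4\B(\lambda)$. As $\R(\hat d)\le P\Delta$,
\eqref{opt} follows. \qed

\section{Proof of Theorem \ref{lower}}

\paragraph{Upper bound.}
Let $\hat C=\hat Q(\cdot,1)-\hat Q(\cdot,-1)$ and $h=I\{\sgn(\hat C)\ne d^*\}$. Then
$P(\Delta h)\le P(|\hat C-C|h)\le\|\hat C-C\|_2(Ph)^{1/2}$. By \eqref{m2}, the plug-in rule has regret
$O(n^{-q\beta})$. Remark \ref{rate} gives the bound for SOAR. Because $\zeta\ge q\beta$, we have
$\varrho=\min(r,\zeta)$ if $q\beta\le r$ and $\varrho=q\beta$ otherwise. In both cases
$\varrho=\min\{\max(r,q\beta),\zeta\}$.

\paragraph{Common construction.}
It suffices to prove lower bounds of order $\min(n^{-r},n^{-q\beta})$ and of order $n^{-\zeta}$. We use
$Y\in\{-1,1\}$; if $M_Q<1$, multiply $Y$ and $\hat Q$ by $M_Q$. Let $h\le1/8$ and $m=(8h)^\kappa$. Give $D_0$
probability $1-m$ and each of $D_1,\dots,D_J$ probability $m/J$, with $X$ uniform within cubes. On $D_0$ let
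$\pi=\hat\pi=1/2$ and $Q(x,a)=\hat Q(x,a)=a/2$. On the other cubes let $\hat\pi=1/2$ and $\hat Q=0$. In both families
below, $\Delta=2h$ on these cubes and $d^*$ is constant on each of them.

Then $P(\Delta\le y)\le(4y)^\kappa$ for all $y>0$. Richness, applied with $0$ cubes and with $J$ cubes, gives
\begin{equation}\label{app}
\B(\lambda)\lesssim\min(\lambda+mh,\ \lambda J^{2/v})\le\lambda+(mh)^{1-\gamma}(\lambda J^{2/v})^\gamma .
\end{equation}

\paragraph{First family.}
This is the hypercube construction of Audibert and Tsybakov (2007). Put $z=\min(n^{-r},n^{-q\beta})$,
$8h=z^{1/(1+\kappa)}$ and $J=\lceil z^{-v(1-\gamma)/(2\gamma)}\rceil$. Then $mh=z/8$, and \eqref{app} gives
$\B(\lambda)\lesssim\lambda^\gamma$. For $\sigma\in\{-1,1\}^J$, let $\pi=1/2$ and $Q(x,a)=a\sigma_jh$ on $D_j$. The squared
error of $\hat Q$ is $mh^2\le z^{2/q}\le n^{-2\beta}$, so these triples belong to $\mathcal P_n$.

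If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the
samples is
\[
\frac{nm}J\,h\log\frac{1+h}{1-h}\le\frac{3nmh^2}J\le\frac3{64}\,nz^{1/r}\le\frac3{64}.
\]
By Pinsker's inequality their total variation distance is less than $1/2$. So, under the uniform prior on $\sigma$,
any estimator is wrong at each point of each $D_j$ with probability at least $1/4$. Its average regret is at least
$2hm/4=z/16$.

\paragraph{Second family.}
This adapts the mixtures of Robins et al.\ (2009); see also Balakrishnan et al.\ (2023) and Jin and Syrgkanis
(2024). By continuity there is $y\ge0$ with $2y=\kappa\{(\alpha-y)_++(\beta-y)_+\}$. Put
\[
s=n^{-(\alpha-y)_+}/2,\qquad t=n^{-(\beta-y)_+}/4,\qquad h=st,\qquad J=1 .
\]
Then $m=(8h)^\kappa=n^{-2y}$. If $y\le\min(\alpha,\beta)$, then $8mh=n^{-(\alpha+\beta)}$. Otherwise
$y=\kappa\max(\alpha,\beta)/(2+\kappa)$ and $8mh=n^{-q\max(\alpha,\beta)}$. In either case $8mh\ge n^{-\zeta}$.

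Divide $D_1$ into $n^2$ cells of equal volume, and let $\xi(x)\in\{-1,1\}$ be constant on each cell. For
$\sigma=\pm1$, define on $D_1$
\[
\pi(a;x)=\{1+a\sigma s\,\xi(x)\}/2,\qquad Q(x,a)=t\,\xi(x)-a\sigma st .
\]
Then $\pi\ge1/4$, $\Delta=2h$ and $d^*=-\sigma$. The $L_2$ errors of $\hat\pi$ and $\hat Q$ are at most
$m^{1/2}s\le n^{-\alpha}$ and $2m^{1/2}t\le n^{-\beta}$. By \eqref{app}, $\B(\lambda)\lesssim\lambda$. So these triples also belong
to $\mathcal P_n$.

Draw the signs of the cells independently and uniformly. Averaged over $\xi(x)$, $\pi(a;x)$ equals $1/2$ and
$\pi(a;x)Q(x,a)$ equals $0$. Hence $(A,Y)$ is uniform on $\{-1,1\}^2$ given $X=x\in D_1$, for both values of $\sigma$. With
probability at least $1/2$, no cell contains two observations. On that event the mixture law of the sample does not
depend on $\sigma$. For any rule, the regret does not depend on $\xi$, and its values under $\sigma=1$ and $\sigma=-1$ sum to at
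least $2hm$. The average regret is therefore at least $hm/2\ge n^{-\zeta}/16$. \qed

\section{Proof of Corollary \ref{select}}

Condition on everything except the validation sample, which has size $N\ge n/4$. We may assume that $\log(2L)\le n$. Put
$e_j=I(d_j\ne d^*)$. The selected rule minimizes $\pn(Zd^*e_j)$. By \eqref{m3},
\[
|P(Zd^*e_j)-\R(d_j)|\le\R(d_j)/4+O(\epsilon_b).
\]
By Bernstein's inequality and \eqref{m2}, with probability at least $1-2Le^{-z}$, for all $j$,
\[
|(\pn-P)(Zd^*e_j)|\le(2zPe_j/N)^{1/2}+2z/N\le\R(d_j)/4+O\{(z/N)^{q/2}+z/N\}.
\]
Integrating over $z$ shows that there is a variable $\Xi\ge0$ with
$E\Xi\lesssim n^{-\zeta}+\{\log(2L)/n\}^{q/2}$ such that
\[
\R(d_j)/2-\Xi\le\pn(Zd^*e_j)\le3\R(d_j)/2+\Xi\quad\text{for all }j .
\]
Hence $\R(d^{\rm sel})\le3\min_j\R(d_j)+4\Xi$. Taking expectations completes the proof. \qed

\section*{References}
{\small\parindent0pt\parskip3pt
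Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barnhard, H., Opocher, G. and Singh, R. (2026). Stable policy learning. arXiv:2609.19418.

Bennett, A. and Kallus, N. (2020). Efficient policy learning from surrogate-loss classification reductions. \emph{ICML}.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sbornik} 2, 295--317.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Tsybakov noise. arXiv:2006.06467.

Engel, Y., Mannor, S. and Meir, R. (2004). The kernel recursive least-squares algorithm. \emph{IEEE Trans. Signal Process.} 52, 2275--2285.

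Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51, 879--908.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. \emph{Mach. Learn.} 78, 287--304.

Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2162--2188.

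Marteau-Ferey, U., Bach, F. and Rudi, A. (2020). Non-parametric models for non-negative functions. \emph{NeurIPS}.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Ann. Statist.} 39, 1180--1210.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}.

Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

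Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. \emph{Biometrics} 68, 1010--1018.

Zhao, Y.-Q., Laber, E. B., Ning, Y., Saha, S. and Sands, B. E. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. arXiv:1901.00663.

Zhao, Y.-Q., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{J. Amer. Statist. Assoc.} 107, 1106--1118.
}
\end{document}
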